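\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}

\title{A Short Proof of the R\'enyi Differential Privacy Bound\\ for the Subsampled Shuffle Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the subsampled shuffle model, $k$ of $n$ clients are picked at random, each reports through a
locally differentially private randomizer, and the server sees the reports in random order.
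Girgis, Data and Diggavi bounded the R\'enyi differential privacy (RDP) of this mechanism
explicitly, for every discrete randomizer, every sample size and every integer order. Their proof
passes through ternary $|\chi|^{\alpha}$-privacy and a reduction to special triples of datasets.
We give a short direct proof that needs neither. It compares the mechanism with one reference
experiment, in which a single report is drawn from the part common to all the report
distributions. This comparison accounts for sampling and shuffling together, and leaves only the
moments of an average of bounded i.i.d.\ variables to estimate. The resulting bound is at least as
strong as the original for all parameters: the second-order coefficient is at least halved and the
additive remainder term disappears.
\end{abstract}

\section{Introduction}\label{sec:intro}

A round of private federated learning can protect a client in three ways. The client perturbs its
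update with a locally differentially private (LDP) randomizer~\cite{KLNRS11}. Only a random fraction
$\gamma$ of the clients take part. Finally, a shuffler hides which participant sent which
report~\cite{EFMRTT19,CSUZZ19}. Training takes many rounds, so it is convenient to measure the cost
of one round in R\'enyi differential privacy (RDP), which adds up under composition~\cite{Mir17}.

The main theorem of Girgis, Data and Diggavi~\cite[Theorem~1]{GDD21} bounds this cost with explicit
constants and with no condition relating the parameters. The difficulty lies in the denominator of
the likelihood ratio. It is a mixture over all samples, most of which may omit the client whose data
changes, and each component is the law of a histogram of non-identically distributed reports.
In~\cite{GDD21} the mixture is handled by a divergence between three distributions, and the
components by a sequence of reductions to datasets whose entries are almost all equal.

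We observe that a pointwise lower bound on the denominator is enough, and that LDP supplies one.
Whichever client fills the last place in the sample, its report distribution is at least the
pointwise minimum of all the report distributions. Our contributions are as follows.

\begin{itemize}[leftmargin=*]
\item We prove \cite[Theorem~1]{GDD21} in full from two short lemmas. Lemma~\ref{lem:compare} bounds
the central moments of the likelihood ratio by the moments of a single empirical average, and
Lemma~\ref{lem:moments} estimates the latter. The only results we quote are the inequalities of
H\"older and Hoeffding. Remark~\ref{rem:compare} lists the steps of the earlier proof that are no
longer needed.
\item The same argument gives a sharper bound (Theorem~\ref{thm:main}), which implies the original
one term by term (Corollary~\ref{cor:gdd}).
\end{itemize}

\paragraph{Related work:}
We know of no proof of the bound other than that of~\cite{GDD21}. The ideas we borrow come from two
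lines of work.
\begin{itemize}[leftmargin=*]
\item \textit{Amplification by shuffling:} The normalized pointwise minimum is the \emph{privacy
blanket} of Balle, Bell, Gasc\'on and Nissim~\cite{BBGN19}, whose method is the closest to ours. To
prove approximate DP without sampling, they express a difference of output probabilities as an
average over blanket samples, apply Hoeffding's inequality, and average over the binomial number of
such samples. We use all of these ideas, and our function $f$ is a rescaling of their privacy
amplification variable at $\eps=0$. Bounding the RDP of shuffling through sub-Gaussian moments is
due to Girgis et al.~\cite{GDDSK21}.

The clone reduction of Feldman, McMillan and Talwar~\cite{FMT21} leads to RDP bounds for shuffling
with the optimal dependence on the local parameter, up to constants and for a restricted range of
orders~\cite{FMT23}. We do not attain that dependence. Numerical accountants are developed
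in~\cite{KHH21}, which also treats sampling, and in~\cite{SCW25}. Blanket bounds beyond pure LDP are
studied in~\cite{TL26}.

\item \textit{Amplification by sampling:} Coupling samples that contain a given client with samples
that omit it is standard~\cite{BBG18}. Wang, Balle and Kasiviswanathan~\cite{WBK19} combine this
coupling with a binomial expansion of the R\'enyi moment, and introduce ternary
$|\chi|^{\alpha}$-privacy to bound the terms. We keep the coupling and the expansion. The step we
have not seen elsewhere is the use of the blanket to bound the output law of the \emph{subsampled}
mechanism from below, in \eqref{eq:denominator}. It makes a separate sampling theorem unnecessary.
\end{itemize}

\paragraph{Paper organization:}
Section~\ref{sec:prelim} defines the model and Section~\ref{sec:results} states the bounds.
Section~\ref{sec:proof} sets up the reference experiment and derives Theorem~\ref{thm:main} from the
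two lemmas, which are proved in Sections~\ref{sec:compare} and~\ref{sec:moments}.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

Data points lie in an arbitrary set $\calX$, and reports lie in a finite or countably infinite set
$\calY$. We write $[n]=\{1,\ldots,n\}$.

\begin{defn}[Local differential privacy~\cite{KLNRS11}]
Let $\eps_0\ge0$. A randomizer $\calR:\calX\to\calY$ is $\eps_0$-LDP if
$\Pr[\calR(d)=y]\le e^{\eps_0}\Pr[\calR(d')=y]$ for all $d,d'\in\calX$ and $y\in\calY$.
\end{defn}

\begin{defn}[R\'enyi differential privacy~\cite{Mir17}]
The RDP of order $\lambda>1$ of a mechanism $\calM$ on $\calX^n$ with discrete output is
\[
\eps(\lambda)=\sup_{\calD,\calD'}\ \frac{1}{\lambda-1}\log
\E_{h\sim\calM(\calD')}\left[\left(\frac{\calM(\calD)(h)}{\calM(\calD')(h)}\right)^{\lambda}\right],
\]
where the supremum is over pairs of datasets that differ in at most one entry. A pair contributes
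$+\infty$ if some output is possible under $\calD$ but not under $\calD'$.
\end{defn}

We need one concentration inequality.

\begin{lemma}[Hoeffding's inequality~\cite{Hoe63}]\label{lem:hoeffding}
If $\bar X$ is the average of $r\ge1$ independent mean-zero random variables with values in
$[-a,a]$, where $a>0$, then $\Pr[|\bar X|>t]\le 2e^{-rt^2/(2a^2)}$ for all $t\ge0$.
\end{lemma}

\subsection{Problem formulation}

Fix an $\eps_0$-LDP randomizer $\calR$ and integers $1\le k\le n$, and put $\gamma=k/n$. Given
$\calD=(d_1,\ldots,d_n)$, the \emph{subsampled shuffle mechanism} $\calM$ picks a uniform
$k$-subset of $[n]$, obtains an independent report $\calR(d_i)$ from each client $i$ in it, and
releases the $k$ reports in uniformly random order. We want to bound its RDP.

Given the histogram (that is, the multiset) of the reports, the law of their order does not depend
on the dataset, so it cancels from every likelihood ratio. We therefore take the output of $\calM$
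to be the histogram.

\section{Main Results}\label{sec:results}

\begin{theorem}[Upper Bound]\label{thm:main}
Let $1\le k\le n$ and $\eps_0\ge0$, and put $\kappa=1+\frac{k-1}{2e^{\eps_0}}$. For every integer
$\lambda\ge2$, the subsampled shuffle mechanism satisfies
\[
\eps(\lambda)\le\frac{1}{\lambda-1}\log\left(1
+2\binom{\lambda}{2}\gamma^2\frac{(e^{\eps_0}-1)^2}{\kappa e^{\eps_0}}
+\sum_{j=3}^{\lambda}\binom{\lambda}{j}\gamma^j j\,\Gamma(j/2)
\left(\frac{2(e^{\eps_0}-1)^2}{\kappa}\right)^{j/2}\right),
\]
where $\Gamma$ is the Gamma function.
\end{theorem}

\begin{corollary}[{The bound of \cite[Theorem~1]{GDD21}}]\label{cor:gdd}
Under the same hypotheses,
\[
\eps(\lambda)\le\frac{1}{\lambda-1}\log\left(1
+4\binom{\lambda}{2}\gamma^2\frac{(e^{\eps_0}-1)^2}{\overline{k}e^{\eps_0}}
+\sum_{j=3}^{\lambda}\binom{\lambda}{j}\gamma^j j\,\Gamma(j/2)
\left(\frac{2(e^{2\eps_0}-1)^2}{\overline{k}e^{2\eps_0}}\right)^{j/2}+\Upsilon\right),
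\]
where $\overline{k}=\lfloor\frac{k-1}{2e^{\eps_0}}\rfloor+1$ and
$\Upsilon=\left(\left(1+\gamma\frac{e^{2\eps_0}-1}{e^{\eps_0}}\right)^{\lambda}-1
-\lambda\gamma\frac{e^{2\eps_0}-1}{e^{\eps_0}}\right)e^{-\frac{k-1}{8e^{\eps_0}}}$.
\end{corollary}

\begin{proof}
We have $\kappa\ge\overline{k}$ and $0\le e^{\eps_0}-1\le(e^{2\eps_0}-1)/e^{\eps_0}$, and
$\Upsilon\ge0$ by the binomial theorem.
\end{proof}

\begin{remark}[Comparison of the proofs]\label{rem:compare}
The proof in~\cite{GDD21} has four stages; the numbering below is that of its arXiv version.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Sampling is removed by passing to ternary $|\chi|^{\alpha}$-privacy (Lemma~2 there).
\item General triples of datasets are reduced to special ones (Theorem~5 there). This uses joint
convexity of the ternary divergence, a mixture formula for histogram laws, and monotonicity under
deleting a client. The last two rest on~\cite{GDDSK21}.
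\item The divergence of a special triple is split into two divergences of pairs, which are bounded
by a further lemma of~\cite{GDDSK21} (Theorem~6 there).
\item The random size of the reduced dataset is cut off by a Chernoff bound and a second use of
monotonicity. This produces $\Upsilon$.
\end{enumerate}
Here the pointwise bound \eqref{eq:denominator} replaces (i), and the symmetry identity
\eqref{eq:symmetry} with one use of H\"older's inequality replaces (ii). No third dataset appears,
so there is nothing to split in (iii), and we prove the moment bound directly. The cutoff in (iv) is
not needed, because our average is sub-Gaussian even though its number of terms is random.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}: Upper Bound}\label{sec:proof}

If $\eps_0=0$, the output does not depend on the data and $\eps(\lambda)=0$. So assume
$a:=e^{\eps_0}-1>0$. By symmetry it suffices to consider datasets $\calD,\calD'$ that agree outside
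entry $n$. Let $p_i$ and $p_i'$ be the report distributions of client $i$ under $\calD$ and
$\calD'$, so that $p_i=p_i'$ for $i<n$. Let $P$ and $Q$ be the laws of $\calM(\calD)$ and
$\calM(\calD')$.

\paragraph{The blanket.}
Put $m(y)=\min\{p_1(y),\ldots,p_n(y),p_n'(y)\}$. By LDP, each of these $n+1$ distributions lies
between $m$ and $e^{\eps_0}m$. Values $y$ with $m(y)=0$ are therefore never reported, and we remove
them from $\calY$. Define
\[
\beta=\sum_y m(y)\in[e^{-\eps_0},1],\qquad \omega=\frac{m}{\beta},\qquad f=\frac{p_n-p_n'}{m}.
\]
Then $\omega$ is a probability distribution, and
\begin{equation}\label{eq:f}
\E_\omega[f]=0,\qquad |f|\le a,\qquad
\beta\,\E_\omega[f^2]\le a\sum_y|p_n(y)-p_n'(y)|\le 2a(1-\beta)\le\frac{2a^2}{e^{\eps_0}}.
\end{equation}
The three claims use, in order, that $p_n$ and $p_n'$ both have mass one, that $p_n/m$ and $p_n'/m$
take values in $[1,e^{\eps_0}]$, and that $|p_n-p_n'|\le(p_n-m)+(p_n'-m)$.

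\paragraph{The reference experiment.}
Pick a uniform $(k-1)$-subset $T$ of $[n-1]$. Independently for each $i\in T$, draw $Y_i$ from
$\omega$ with probability $\beta$, and from $(p_i-m)/(1-\beta)$ with the remaining probability, if
any. Thus $Y_i\sim p_i$. Add one more independent report $Y_0\sim\omega$, and let $H$ be the
histogram of these $k$ reports. Let $C$ consist of $0$ and those $i\in T$ that took the first
option, and put
\[
N=|C|,\qquad Z=\frac1N\sum_{i\in C}f(Y_i).
\]
Then $N-1\sim\mathrm{Bin}(k-1,\beta)$. Given $N$, the variable $Z$ is distributed as the average of
$N$ independent copies of $f(Y_0)$.

\begin{lemma}[Comparison with an average]\label{lem:compare}
We have $P(h)=0$ whenever $Q(h)=0$, and for every $j\ge2$,
\[
\E_Q\left[\left|\frac PQ-1\right|^j\right]\le\gamma^j\beta\,\E\big[|Z|^j\big].
\]
\end{lemma}

\begin{lemma}[Moments of the average]\label{lem:moments}
We have
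\[
\beta\,\E[Z^2]\le\frac{2a^2}{\kappa e^{\eps_0}}
\qquad\text{and}\qquad
\E\big[|Z|^j\big]\le j\,\Gamma(j/2)\left(\frac{2a^2}{\kappa}\right)^{j/2}\quad\text{for }j\ge3.
\]
\end{lemma}

The first assertion of Lemma~\ref{lem:compare} gives $\E_Q[P/Q-1]=0$. Hence, by the binomial theorem
and the second assertion,
\[
\E_Q\left[\left(\frac PQ\right)^{\lambda}\right]
=1+\sum_{j=2}^{\lambda}\binom{\lambda}{j}\E_Q\left[\left(\frac PQ-1\right)^j\right]
\le1+\sum_{j=2}^{\lambda}\binom{\lambda}{j}\gamma^j\beta\,\E\big[|Z|^j\big].
\]
Inserting Lemma~\ref{lem:moments}, and using $\beta\le1$ in the terms with $j\ge3$, proves
Theorem~\ref{thm:main}. \qed

\section{Proof of Lemma~\ref{lem:compare}: Comparison with an Average}\label{sec:compare}

Given $T$, let $I=n$ with probability $\gamma$, and otherwise let $I$ be uniform on
$[n-1]\setminus T$. (If $k=n$, then $I=n$ always.) The set $T\cup\{I\}$ contains $n$ with
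probability $k/n$, and its law is invariant under permutations of $[n-1]$. It is therefore a uniform
$k$-subset of $[n]$.

Fix a histogram $h$. Let $w_T(y)$ be the probability, given $T$, that the value $y$ and the reports
of the clients in $T$ together have histogram $h$. This is the same for both datasets, so
\[
P(h)=\E\sum_y p_I(y)\,w_T(y),\qquad Q(h)=\E\sum_y p_I'(y)\,w_T(y).
\]
We always have $p_I'\ge m=\beta\omega$. Moreover, $p_I-p_I'=\beta\omega f$ on the event $\{I=n\}$,
which has probability $\gamma$ and is independent of $T$, while $p_I-p_I'=0$ off this event.
Consequently
\begin{align}
Q(h)&\ge\beta\,\Pr[H=h],\label{eq:denominator}\\
P(h)-Q(h)&=\gamma\beta\,\E\big[f(Y_0)\one_{\{H=h\}}\big].\label{eq:numerator}
\end{align}

Now condition on $T$, on $C$, and on the reports $(Y_i)_{i\in T\setminus C}$. The remaining reports
$(Y_i)_{i\in C}$ are i.i.d.\ with law $\omega$, and $H$ is a symmetric function of them. So the
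conditional expectation of $f(Y_i)\one_{\{H=h\}}$ is the same for all $i\in C$. Averaging over
$i\in C$ and removing the conditioning gives
\begin{equation}\label{eq:symmetry}
\E\big[f(Y_0)\one_{\{H=h\}}\big]=\E\big[Z\,\one_{\{H=h\}}\big].
\end{equation}
By \eqref{eq:numerator}, \eqref{eq:symmetry} and H\"older's inequality, and then by
\eqref{eq:denominator},
\[
|P(h)-Q(h)|^j
\le\gamma^j\beta^j\,\E\big[|Z|^j\one_{\{H=h\}}\big]\Pr[H=h]^{j-1}
\le\gamma^j\beta\,\E\big[|Z|^j\one_{\{H=h\}}\big]\,Q(h)^{j-1}.
\]
If $Q(h)=0$, this forces $P(h)=0$. Dividing by $Q(h)^{j-1}$ and summing over the histograms with
$Q(h)>0$ proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:moments}: Moments of the Average}\label{sec:moments}

Put $\mu=(k-1)e^{-\eps_0}$, so that $\kappa=1+\mu/2$. Both estimates come from the generating
function of the binomial law. Since $\beta\ge e^{-\eps_0}$,
\begin{equation}\label{eq:pgf}
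\E\big[(1-s)^{N-1}\big]=(1-\beta s)^{k-1}\le e^{-\mu s}\qquad(0\le s<1).
\end{equation}

\paragraph{Second moment.}
Integrating \eqref{eq:pgf} over $s$ gives
\[
\E[1/N]\le\int_0^1e^{-\mu s}\,ds\le\frac1\kappa.
\]
The last step is an equality for $\mu=0$. For $\mu>0$ it says $(2+\mu)(1-e^{-\mu})\le2\mu$, which
holds because the left side vanishes at $0$ and has derivative $1+(1+\mu)e^{-\mu}\le2$. By
\eqref{eq:f},
\[
\beta\,\E[Z^2]=\beta\,\E_\omega[f^2]\;\E[1/N]\le\frac{2a^2}{\kappa e^{\eps_0}}.
\]

\paragraph{Higher moments.}
Let $0\le t\le a$ and $u=t^2/(2a^2)\le1/2$. Apply Lemma~\ref{lem:hoeffding} conditionally on $N$,
and then \eqref{eq:pgf} with $s=1-e^{-u}\ge u/2$:
\[
\Pr[|Z|>t]\le2\,\E\big[e^{-uN}\big]\le2e^{-u}e^{-\mu u/2}=2e^{-\kappa t^2/(2a^2)}.
\]
The resulting bound also holds for $t>a$, since $|Z|\le a$. Therefore
\[
\E\big[|Z|^j\big]=\int_0^\infty jt^{j-1}\Pr[|Z|>t]\,dt
\le2j\int_0^\infty t^{j-1}e^{-\kappa t^2/(2a^2)}\,dt
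=j\,\Gamma(j/2)\left(\frac{2a^2}{\kappa}\right)^{j/2},
\]
which proves the lemma. \qed

\end{document}
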